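# Reinforcement Learning with Selectively Revealed States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear MDPs whose state is revealed only sporadically, with an unknown probability that may depend on the state itself. Between revelations, the agent may receive signals from an arbitrary unknown sensor. The revealed states are then a biased sample of the hidden ones, and the action-matrices underlying the theory of action-triggered observations cannot be estimated from interaction. We prove that near-optimal control can still be learned. If every state is revealed with probability at least $\beta_0$, a fully online algorithm finds an $\varepsilon$-optimal policy in $\widetilde O(\varepsilon^{-2})$ episodes and has regret $\widetilde O(K^{2/3})$ over $K$ episodes. Both coefficients are polynomial in the feature dimension, the horizon, $1/\beta_0$, and the numbers of actions and signals. The state space is arbitrary, and no model of the missingness is needed. The exponent $2/3$ is optimal, even when the observation probabilities are known to lie in an arbitrarily short fixed interval.

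## 1 Introduction

In many applications of Reinforcement Learning (RL), the agent sees the state only from time to time. Ryabchenko and Mou [1] model this by Action-Triggered Sporadically Traceable MDPs (ATST-MDPs), where action $a$ reveals the next state with probability $\beta(a)$. For linear MDPs, they show that finitely many *action-matrices* govern the evolution between observations. Given accurate estimates of these matrices from exploratory data, they obtain $\widetilde O(\sqrt K)$ regret.

In the applications that motivate this model, observation usually depends on the state as well. A patient who deteriorates is more likely to return to the clinic, and a sensor is more likely to fail in extreme conditions. Such states are *missing not at random* [2]. Reweighting cannot correct the bias, because the weights form an unknown function on a possibly infinite state space. The problem is a Partially Observable MDP (POMDP) whose hidden dynamics cannot be recovered.

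We show that control does not require recovering them. The agent only needs the values of the plans it might follow while the state is hidden. These values lie in a $d$-dimensional space, and the value of any given plan can be measured by running it from revealed states. Our algorithm discovers a small set of such measurements that determines the values of all plans.

**Contributions.**

- We extend ATST-MDPs to state-dependent revelation and arbitrary side signals, and show that the action-matrices can no longer be estimated (Sections 2–3).
- We give a convex program that either certifies value estimates for all plans or returns, through its dual, a new informative experiment. The second outcome occurs only $\widetilde O(d)$ times (Section 4).
- We obtain polynomial sample complexity and $\widetilde O(K^{2/3})$ regret. The algorithm needs no exploratory dataset, coverage condition or finite model class (Section 5).
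- We prove that $2/3$ is the optimal exponent for every fixed nonzero amount of state dependence (Section 6).

**Related work.** Besides [1], regret under missing states is studied in [3], for tabular MDPs with state-independent missingness. Missingness-MDPs [4] allow state dependence, but their guarantees assume known transitions and an identifiable mechanism without self-censoring. A finite model in which $\beta$ depends only on the next state is a single-step revealing POMDP. For that class, $\sqrt K$ regret is known with coefficients polynomial in the number of states [5, 6]. Our lower bound shows that the feature dimension cannot replace the number of states in such a bound. Appendix A discusses further work and the origins of our techniques.

## 2 Problem Setting

**MDPs with selectively revealed states.** The state space $\mathcal S$ is measurable. The action set $\mathcal A$ and signal set $\mathcal Z$ are finite, of sizes $A$ and $Z$. Fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. In state $s$, action $a$ earns a hidden deterministic reward $r(s,a)\in[0,1]$ and leads to $s'\sim P(\cdot|s,a)$. One of three outcomes follows.

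1. **Termination** ($\bot$), with probability $1-\gamma$. The episode ends and its total reward is revealed.
2. Otherwise a **data-burst** ($*$), with probability $\beta(s,a,s')$. The state $s'$ and the running total of rewards are revealed.
3. Otherwise a **signal** $z\sim\mathbb O(\cdot|s,a,s')$, and nothing else is revealed.

When $Z=1$, the signal says only that the state is missing. The model of [1] is the case $Z=1$, $\beta(s,a,s')=\beta(a)$. Define the sub-probability kernels
$$P_*(ds'|s,a)=\gamma\beta(s,a,s')P(ds'|s,a),\qquad P_z(ds'|s,a)=\gamma(1-\beta(s,a,s'))\,\mathbb O(z|s,a,s')P(ds'|s,a).$$

**Assumption 2.1.** We have $\beta\ge\beta_0>0$. There is a measurable feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$r(s,a)=\phi(s,a)^\top\theta,\qquad P_o(\cdot|s,a)=\phi(s,a)^\top\mu_o(\cdot)\quad\text{for } o\in\mathcal Z\cup\{*\}.$$
Here $\|\theta\|\le\sqrt d$, and the vectors of signed measures $\mu_o$ satisfy $\|\sum_o|\mu_o|(\mathcal S)\|\le\sqrt d$. The learner knows $\phi$, $\gamma$ and $\beta_0$, but not $P$, $r$, $\beta$ or $\mathbb O$.

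**Remark 2.2 (Examples).** Provided $\beta\ge\beta_0$, the assumption covers the following cases.

- Any linear MDP [7], with *arbitrary measurable* $\beta(s')$ and $\mathbb O(z|s')$. These factors are absorbed into the measures $\mu_o$.
- The same with $\beta(a,s')$ and $\mathbb O(z|a,s')$, using the features $e_a\otimes\phi(s,a)$ of dimension $dA$. This includes linear ATST-MDPs.
- Any finite MDP with arbitrary $\beta(s,a,s')$ and $\mathbb O(z|s,a,s')$, using one-hot features.

The lower bound on $\beta$ gives the domination
$$\textstyle\sum_z P_z(\cdot|s,a)\le\beta_0^{-1}P_*(\cdot|s,a).\tag{1}$$

**Protocol.** The agent plays $K\ge2$ episodes. The initial state $s_1^k$ is revealed, and may be chosen adversarially from the past. Let $V^\pi(s)$ be the expected total reward of a policy started at a revealed state $s$. Let $V^*(s)$ be its supremum over all history-dependent policies *subject to the same observation mechanism*. The regret is
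$$\mathcal R_K=\mathbb E\textstyle\sum_{k=1}^K\big(V^*(s_1^k)-\text{total reward of episode }k\big).$$

**Notation.** Unmarked norms are Euclidean, and $\|v\|_\Lambda^2=v^\top\Lambda v$. We write $P_of(s,a)=\int f\,dP_o(\cdot|s,a)$. Functions of the state vanish at $\bot$. We fix a default action $a_0$.

## 3 Plans Between Data-Bursts

### 3.1 Value-Functions and Bellman Optimality

A **plan** $\tau$ maps each nonempty string of signals to an action. To *run* $(a,\tau)$ is to play $a$, and then to play $\tau(z_1\cdots z_j)$ after signals $z_1,\dots,z_j$, until the next data-burst or termination. The continuation of $\tau$ after signal $z$ is the plan $\tau_z(z_1\cdots z_j)=\tau(zz_1\cdots z_j)$. For $Z=1$, plans are the action-sequences of [1].

For bounded measurable $f$, let $Q_f(s,a,\tau)$ be the expected reward of this run from $s$, plus the expected value of $f$ at the state revealed at its end. Conditioning on the first outcome gives
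$$Q_f(s,a,\tau)=r(s,a)+P_*f(s,a)+\textstyle\sum_zP_z\big[Q_f(\cdot,\tau(z),\tau_z)\big](s,a).\tag{2}$$
Define
$$\theta_f=\theta+\textstyle\int f\,d\mu_*,\qquad M_{z,a}=\int\mu_z(ds)\,\phi(s,a)^\top,\qquad \mathbb Tf(s)=\sup_{a,\tau}Q_f(s,a,\tau).$$
Let $\mathcal B_L$ be the finite set of plans that play $a_0$ on all strings longer than $L$. It is closed under continuation.

**Lemma 3.1 (Linearity of plan values).** *We have $\|M_{z,a}\|_{\rm op}\le\sqrt d$, and the following hold.*

1. *If $0\le f\le B$ with $B\ge H$, then $Q_f(s,a,\tau)=\phi(s,a)^\top w(\tau,f)\in[0,B]$, where $\|w(\tau,f)\|\le2B\sqrt d$ and*
$$w(\tau,f)=\theta_f+\textstyle\sum_zM_{z,\tau(z)}\,w(\tau_z,f).\tag{3}$$
2. *If $0\le f\le H$, then $\max_{a,\,\tau\in\mathcal B_L}Q_f(s,a,\tau)\ge\mathbb Tf(s)-H(1-\beta_0)^L$.*
3. *$\mathbb T$ is a monotone $\gamma$-contraction with fixed point $V^*$.*

See Appendix B for the proof.

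### 3.2 The Action-Matrices Cannot Be Estimated

Equation (3) suggests estimating $M_{z,a}$ and substituting, as in [1, Section 4.2]. This fails once $\beta$ depends on the state.

**Proposition 3.2.** *Fix $\gamma$ and $0<\beta_-<\beta_+\le1$. There is $\delta_0>0$ such that, for every $K$, there is a family of linear MDPs with common features, $d=40$, $A=4$, $Z=1$ and $\beta:\mathcal S\to[\beta_-,\beta_+]$, with the following property. Any estimator of $(M_{z,a})_a$ from $K$ episodes of interaction has, on some member of the family, operator-norm error at least $\delta_0$ with probability at least $1/3$.*

The proof is in Appendix E.

## 4 Tests Replace Identification

We estimate $M_{z,a}$ only along vectors that are themselves values of experiments. Throughout, $c_0$ is a sufficiently large absolute constant, $\mathcal B=\mathcal B_L$, and
$$B=\tfrac{2H}{\beta_0},\qquad U=\lceil H\log(K^2H)\rceil+1,\qquad L=\big\lceil\tfrac{\log(KHU)}{\beta_0}\big\rceil,\qquad \xi=\tfrac1{2dK},\qquad \iota=\log(2dAZKB),$$
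$$N=\lceil d\log_2(1+4KB^2d/\xi^2)\rceil,\qquad n=d(ZA+1),\qquad \bar m=1+Nn,$$
$$\kappa=c_0\sqrt{dA\iota/\beta_0},\qquad\rho=c_0A\bar m^{3/2}(U+B)\sqrt{d\iota},\qquad\eta=10\kappa n\rho,\qquad\alpha=5Z\eta.$$

### 4.1 Tests and Probes

**Definition 4.1.** A **test** is a pair $(\nu,f)$, where $\nu\in\mathbb R^{\mathcal B}$ has $\|\nu\|_1\le1$ and $f:\mathcal S\to[0,B]$. Its *vector* is $t=\sum_\tau\nu(\tau)w(\tau,f)$. A **library** is a list of $m\le\bar m$ tests $(\nu_j,f_j)$. The unknown matrix of their vectors is $W=[t_1,\dots,t_m]$.

A **probe** at a revealed state $s$ proceeds as follows.

1. Draw $a,a'\in\mathcal A$ and $j\in[m]$ uniformly and independently. Draw $\tau$ with probability $|\nu_j(\tau)|$ and set $\sigma=\operatorname{sign}\nu_j(\tau)$. With the remaining probability, take any $\tau$ and set $\sigma=0$.
2. Play $a$. Record the outcome $o$, and record the next state $s'$ if $o=*$.
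3. Unless $o=\bot$, run $(a',\tau)$ from $s'$, *whether or not $s'$ was revealed*.
4. Record $X$, the total reward of steps 2–3 plus $f_j$ at the final revealed state.

The reward in $X$ is a difference of revealed totals, so it is observed. When $o\in\{*,\bot\}$, the reward $r(s,a)$ is observed too.

### 4.2 Estimation

Index the probes made with the current library by $i$. Put
$$x_i=\phi(s_i,a_i),\quad x_i'=\mathbb I\{o_i=*\}\,\phi(s_i',a_i'),\quad G=I+\textstyle\sum_ix_ix_i^\top,\quad G'=I+\sum_ix_i'x_i'^\top.$$
Let $\bar\theta$ be the minimum-norm solution of the equations $x_i^\top\bar\theta=r(s_i,a_i)$ over probes with $o_i\in\{*,\bot\}$. Let $g_i=\sigma_i(X_i-x_i^\top\bar\theta)$.

Write $[\cdot]_\xi$ for entrywise rounding to the nearest multiple of $\xi$. Rounding serves only to make a union bound finite. Set $\Lambda=[G]_\xi$ and $\Lambda'=[G']_\xi$. Then $G/2\preceq\Lambda\preceq2G$, and likewise for $\Lambda'$. Define $\widehat W,\widehat Y_{z,a}\in\mathbb R^{d\times m}$ column by column, and $\widehat\theta_f\in\mathbb R^d$, by
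$$\widehat We_j=\Big[G'^{-1}\textstyle\sum_ix_i'\,m\,\mathbb I\{j_i=j\}\,g_i\Big]_\xi,$$
$$\widehat Y_{z,a}e_j=\Big[G^{-1}\textstyle\sum_ix_i\,Am\,\mathbb I\{(o_i,a_i',j_i)=(z,a,j)\}\,g_i\Big]_\xi,$$
$$\widehat\theta_f=\Big[\bar\theta+G^{-1}\textstyle\sum_ix_i\,\mathbb I\{o_i=*\}f(s_i')\Big]_\xi.$$

**Definition 4.2.** The statistics are **accurate for $f$** if, for all $c\in\mathbb R^m$, $v\in\mathbb R^d$, $z$ and $a$,
$$\|(\widehat W-W)c\|_{\Lambda'}\le\rho\|c\|,\qquad\|(\widehat Y_{z,a}-M_{z,a}W)c\|_\Lambda\le\rho\|c\|,\qquad\|\widehat\theta_f-\theta_f\|_\Lambda\le\rho,\tag{4}$$
$$\|M_{z,a}v\|_\Lambda\le\kappa\|v\|_{\Lambda'}.\tag{5}$$

Lemma D.1 shows that accuracy holds with high probability. Inequality (5) comes from domination: the revealed successors of the probed states cover the hidden successors.

To extrapolate from the library, define a positive semidefinite matrix $\Sigma$ by
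$$\|v\|_\Sigma^2=\min_{c\in\mathbb R^m}\big\{\|v-\widehat Wc\|_{\Lambda'}^2+\rho^2\|c\|^2\big\}.$$
The minimizer $c(v)$ is linear in $v$, and we set $\widehat M_{z,a}v=\widehat Y_{z,a}c(v)$. This estimate is reliable when the known quantity $\|v\|_\Sigma$ is small.

### 4.3 Certifying All Plans or Discovering a Test

Let
$$\mathcal V=\{v\in\mathbb R^d:\ \|v\|\le2B\sqrt d,\ \ \phi(s,a)^\top v\ge0\text{ for all }s,a\}.$$
This known compact convex set contains every $w(\tau,f)$ with $0\le f\le B$. For $\mathbf v=(v_\tau)\in\mathcal V^{\mathcal B}$, define the empirical residual of (3) and the objective
$$\widehat e_\tau(\mathbf v)=v_\tau-\widehat\theta_f-\textstyle\sum_z\widehat M_{z,\tau(z)}v_{\tau_z},\qquad F(\mathbf v)=\max_\tau\max\big\{\|\widehat e_\tau(\mathbf v)\|_\Lambda,\ \kappa\|v_\tau\|_\Sigma\big\}.$$
Equivalently, $F(\mathbf v)$ is the maximum of
$$\mathcal L(\mathbf v;y,y')=\textstyle\sum_\tau\Big(\langle y_\tau,\Lambda^{1/2}\widehat e_\tau(\mathbf v)\rangle+\kappa\langle y'_\tau,\Sigma^{1/2}v_\tau\rangle\Big)\tag{6}$$
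over $y_\tau,y'_\tau\in\mathbb R^d$ with $\sum_\tau(\|y_\tau\|+\|y'_\tau\|)\le1$. By the minimax theorem, $\mathcal L$ has a saddle point $(\mathbf v;y,y')$. We select one by a fixed rule depending only on $(\Lambda,\Lambda',\widehat W,\widehat Y,\widehat\theta_f)$.

The dual variables define $n$ **candidate tests**, all with terminal function $f$:
$$\nu_i(\tau)=y'_{\tau,i},\qquad\nu_{i,z,a}(\tau')=\sum_{\tau:\ \tau(z)=a,\ \tau_z=\tau'}y_{\tau,i},\qquad i\in[d],\ z\in\mathcal Z,\ a\in\mathcal A.\tag{7}$$
Each has $\ell_1$-norm at most one.

**Theorem 4.3 (Certify or discover).** *Let $0\le f\le B$, and suppose the statistics are accurate for $f$.*

1. *If $F(\mathbf v)\le\eta$, then the true residuals $e_\tau=v_\tau-\theta_f-\sum_zM_{z,\tau(z)}v_{\tau_z}$ satisfy $\|e_\tau\|_\Lambda\le\alpha$ for all $\tau\in\mathcal B$.*
2. *If $F(\mathbf v)>\eta$, then the vector $t$ of some candidate test satisfies $t^\top(\xi^2I+WW^\top)^{-1}t>1$.*

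In the second case, adding the candidates at least doubles a determinant. The learner never observes this determinant, but it bounds the number of additions by $N$.

### 4.4 Optimism Without Seeing the State

A small residual in the $\Lambda$-norm says little at poorly explored states, and the agent may pass through such states without knowing it. We charge this uncertainty to the revealed states, using (1). Define
$$\omega(s)=\max_a\|\phi(s,a)\|_{\Lambda^{-1}},\qquad b(s)=\min\{H,\alpha\omega(s)\}.$$

**Lemma 4.4.** *Let $0\le V\le H$ and $f=V+b/\beta_0$. Suppose $\mathbf v\in\mathcal V^{\mathcal B}$ has $\|e_\tau\|_\Lambda\le\alpha$ for all $\tau$. Then, for all $s$, $a$ and $\tau\in\mathcal B$,*
$$Q_V(s,a,\tau)\ \le\ \phi(s,a)^\top v_\tau+b(s)\ \le\ Q_{V+2\alpha\omega/\beta_0}(s,a,\tau)+2\alpha\omega(s).$$

The nonnegativity constraint in $\mathcal V$ is what allows the bonus to be capped at $H$. Without the cap, the range of $f$ would grow with $\alpha$, while $\alpha$ must exceed that range. Both results are proved in Appendix C.

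## 5 Episodic Learning and Regret Analysis

### 5.1 Value Iteration with Test Discovery

**Algorithm 1.** *Input:* $K$ and a probing rate $q\in(0,1]$.

Start with no probes and a library containing the single test $(0,0)$. In episode $k=1,\dots,K$:

*Planning phase.*

1. Compute the statistics of Section 4.2 and the bonus $b$. Set $V_U\equiv H$.
2. For $u=U-1,\dots,1$, solve the program of Section 4.3 with $f=V_{u+1}+b/\beta_0$, obtaining $\mathbf v^u$.
   - If $F(\mathbf v^u)\le\eta$, set $V_u(s)=\min\{H,\ \max_{a,\tau}\phi(s,a)^\top v^u_\tau+b(s)\}$.
   - Otherwise **reset**. Add the tests (7) to the library, discard all probes, and play the policy $\pi_k\equiv a_0$ for this episode. If $N$ resets have already occurred, play $a_0$ forever instead.

*Execution phase, if there was no reset.*

3. Define $\pi_k$ as follows. At the $u$-th revealed state $s$, counting the initial state as the first, it runs a pair $(a,\tau)$ maximizing $\phi(s,a)^\top v^u_\tau$. For $u\ge U$ it plays $a_0$.
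4. Receive $s_1^k$. With probability $1-q$, follow $\pi_k$. Otherwise draw $u\in[U]$ uniformly and follow $\pi_k$ until the $u$-th revealed state. If that state is reached, make a probe there, store it, and finish the episode with $a_0$.

**Computation.** For $Z=1$ there are $A^L$ plans. Hence, for fixed $A$ and $\beta_0$, each planning step is a convex program with polynomially many variables over the known set $\mathcal V$. For $Z\ge2$ the program is much larger, and our claim is purely statistical.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Main result).** *Under Assumption 2.1, Algorithm 1 satisfies*
$$\mathbb E\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi_k}(s_1^k)\big)\le C\sqrt{K/q},\qquad C=\widetilde O\big(d^6A^{9/2}Z^{7/2}H^2\beta_0^{-5/2}\big).$$
*Consequently:*

1. *(Sample complexity.) If the initial states are i.i.d. and $q=1$, a policy drawn uniformly from $\pi_1,\dots,\pi_K$ has expected suboptimality at most $\varepsilon$ whenever $K\ge C^2/\varepsilon^2$.*
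2. *(Regret.) For adversarial initial states and $q=\min\{1,(C^2/(H^2K))^{1/3}\}$,*
$$\mathcal R_K\le2(C^2H)^{1/3}K^{2/3}=\widetilde O\big(d^4A^3Z^{7/3}(H/\beta_0)^{5/3}K^{2/3}\big).$$

The proof, with an explicit $C$, is in Appendix D. We have not optimized the polynomial. The factor $\varepsilon^{-2}$ is already necessary for bandits. Some lower bound on $\beta$ is also needed, since $\beta\equiv0$ permits combination locks of exponential sample complexity [8].

## 6 State Dependence Raises the Regret Exponent

Algorithm 1 spends reward on probes. The next theorem shows that this cost cannot be avoided.

**Theorem 6.1.** *Consider linear MDPs with $Z=1$ and a fixed initial state, in which $\beta$ depends only on the next state.*

1. *For every $K\ge2$ there is a family with common features, $A=4$ and $d,H,1/\beta_0=O(\log K)$, on which every learner has worst-case regret $\Omega(K^{2/3}/\log K)$.*
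2. *Fix $\gamma\in(0,1)$, $0<\beta_-<\beta_+\le1$ and $\zeta>0$. There are constants $A$ and $c_1>0$ with the following property. For every $K\ge2$ there is a family with common features, $A$ actions, $d=O(\log K)$ and $\beta:\mathcal S\to[\beta_-,\beta_+]$, on which every learner has worst-case regret at least $c_1K^{2/3-\zeta}$.*

In the hard instance, a weak signal survives only along hidden transitions, and only under an unknown action-sequence. Searching for that sequence from the initial state takes too long. Searching from intermediate revealed states is faster, but each attempt gives up a sure reward. The proof is in Appendix E.

**Corollary 6.2.** *Fix $\gamma$ and $0<\beta_-<\beta_+\le1$. Consider the exponents $\chi$ for which regret $\mathrm{poly}(d,A)\,K^\chi$ is achievable on all linear MDPs with $Z=1$ and unknown $\beta:\mathcal S\to[\beta_-,\beta_+]$. Their infimum is exactly $2/3$.*

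This follows from Theorem 5.1 and the second part of Theorem 6.1.

## 7 Discussion and Future Work

Occasional revelation of the state makes a linear MDP learnable, however the revealed states are selected and whatever finite-alphabet sensor operates in between. Selection bias prevents estimation of the hidden dynamics and rules out $\sqrt K$ regret with polynomial coefficients. It leaves the $\varepsilon^{-2}$ sample complexity intact.

Several questions remain. Our bounds match in the exponent of $K$, but not in the other parameters. The lower bound uses state dependence, so it does not apply to purely action-triggered observations. We also require $\beta_0>0$, whereas [1] permits actions that never reveal the state, given an accurate action-sequence feature map. It would be useful to know which patterns of zero observation probabilities can be tolerated online.

## A Additional Related Work

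**Partial observability and missing data.** Hindsight-observable POMDPs [9] reveal all states after each episode, so no selection bias arises. Bounds for multi-step revealing POMDPs [5, 6] are exponential in the length of the action-sequences needed to distinguish hidden states. We place no bound on that length. Imputation for online tabular RL is studied in [10], and off-policy evaluation with rewards missing not at random in [11].

**Origins of the techniques.** The burst-to-burst formulation and the action-matrices are from [1], and elliptical bonuses in value iteration are from [7]. Describing hidden states by tests goes back to [12], and growing a set of tests adaptively to [13]. Noise-tolerant versions with query access appear in [14–16]. In particular, solving a feasibility program and bounding the number of added tests by a determinant potential follows [16].

Our learner has no query access and must find its own starting states. The additional ingredients are the probe behind (5), the signed tests read from the dual, and Lemma 4.4. Our lower bound uses the tradeoff between costly information and exhaustive search found in [6], together with a standard birthday argument.

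## B Plans Between Data-Bursts: Proofs

**Proof of Lemma 3.1.** The $i$-th coordinate of $M_{z,a}v$ is at most $|\mu_{z,i}|(\mathcal S)\|v\|$ in absolute value. Hence $\|M_{z,a}\|_{\rm op}\le\sqrt d$.

*Part 1.* The function $Q_f$ is nonnegative and bounded. By (2), $\sup Q_f\le1+\gamma\max\{B,\sup Q_f\}$. Since $B\ge H$, this gives $\sup Q_f\le B$. Also by (2), $Q_f=\phi^\top w(\tau,f)$ with
$$w(\tau,f)=\theta+\textstyle\int f\,d\mu_*+\sum_z\int Q_f(s,\tau(z),\tau_z)\,\mu_z(ds).$$
Its norm is at most $(1+B)\sqrt d$. Substituting the linear form of $Q_f$ into the last integral gives (3).

*Part 2.* A plan and its truncation to $\mathcal B_L$ act identically unless more than $L$ consecutive signals occur. This has probability at most $(1-\beta_0)^L$. On that event both continuation values lie in $[0,H]$, by Part 1.

*Part 3.* The function $\mathbb Tf$ is measurable, being a continuous function of $(\phi(s,a))_a$. Monotonicity is immediate. A run ends in a data-burst with probability at most $\gamma$, which gives the contraction.

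Let $V$ be the fixed point, so $0\le V\le H$. Given a policy's random seed and its history at a data-burst, its behavior until the next one is a pair $(a,\tau)$. Iterating $Q_V\le V$ therefore shows that every policy has value at most $V$. By Part 2, the policy that is greedy for $Q_V$ over $\mathcal B_L$ has value at least $V-H^2(1-\beta_0)^L$. Letting $L\to\infty$ gives $V=V^*$. ∎

## C Certification and Optimism: Proofs

**Lemma C.1.** *Suppose the statistics are accurate, and let $\Gamma=\xi^2I+WW^\top$. Then:*

1. *$\|(\widehat M_{z,a}-M_{z,a})v\|_\Lambda\le3\kappa\|v\|_\Sigma$ for all $v$.*
2. *If $t^\top\Gamma^{-1}t\le1$, then $\|t\|_\Sigma\le3\rho$.*

**Proof.** Drop the subscripts $z,a$ and let $c=c(v)$. Then
$$(\widehat M-M)v=(\widehat Y-MW)c+M(W-\widehat W)c+M(\widehat Wc-v).$$
By (4) and (5), its $\Lambda$-norm is at most $\rho\|c\|+\kappa\rho\|c\|+\kappa\|\widehat Wc-v\|_{\Lambda'}$. Both $\rho\|c\|$ and $\|\widehat Wc-v\|_{\Lambda'}$ are at most $\|v\|_\Sigma$, and $\kappa\ge1$. This proves the first claim.

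For the second, put $c=W^\top\Gamma^{-1}t$ and $h=\xi\Gamma^{-1}t$. Then $t=Wc+\xi h$ and $\|c\|^2+\|h\|^2=t^\top\Gamma^{-1}t\le1$. Since $\Lambda'\preceq2(K+1)I$, we have $\|\xi h\|_{\Lambda'}\le1$. Therefore
$$\|t\|_\Sigma\le\|t-\widehat Wc\|_{\Lambda'}+\rho\|c\|\le\rho+1+\rho\le3\rho.\qquad∎$$

**Proof of Theorem 4.3.** *Part 1.* We have
$$e_\tau=\widehat e_\tau(\mathbf v)+(\widehat\theta_f-\theta_f)+\textstyle\sum_z(\widehat M_{z,\tau(z)}-M_{z,\tau(z)})v_{\tau_z}.$$
Lemma C.1 and $\kappa\|v_{\tau_z}\|_\Sigma\le\eta$ give $\|e_\tau\|_\Lambda\le\eta+\rho+3Z\eta\le\alpha$.

*Part 2.* Let $w_\tau=w(\tau,f)$, so that $\mathbf w\in\mathcal V^{\mathcal B}$. The saddle point property gives $F(\mathbf v)\le\mathcal L(\mathbf w;y,y')$. By (3),
$$\widehat e_\tau(\mathbf w)=(\theta_f-\widehat\theta_f)+\textstyle\sum_z(M_{z,\tau(z)}-\widehat M_{z,\tau(z)})w_{\tau_z}.$$
The first term contributes at most $\rho$ to (6), because $\sum_\tau\|y_\tau\|\le1$. The vectors of the candidate tests are
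$$t_i=\textstyle\sum_\tau y'_{\tau,i}w_\tau,\qquad t_{i,z,a}=\sum_{\tau:\,\tau(z)=a}y_{\tau,i}w_{\tau_z}.$$
Expanding the inner products in (6) by coordinates gives
$$\mathcal L(\mathbf w;y,y')\le\rho+\sum_{i,z,a}\big(\Lambda^{1/2}(M_{z,a}-\widehat M_{z,a})t_{i,z,a}\big)_i+\kappa\sum_i\big(\Sigma^{1/2}t_i\big)_i\le\rho+3\kappa\sum_t\|t\|_\Sigma,$$
where the last sum runs over the $n$ candidates. If all of them had $t^\top\Gamma^{-1}t\le1$, Lemma C.1 would give $F(\mathbf v)\le\rho+9\kappa n\rho\le\eta$. ∎

**Proof of Lemma 4.4.** Write $\widehat Q(s,a,\tau)=\phi(s,a)^\top v_\tau$, which is bounded and nonnegative. By the definition of $e_\tau$,
$$\widehat Q=r+P_*f+\textstyle\sum_zP_z\big[\widehat Q(\cdot,\tau(z),\tau_z)\big]+\phi^\top e_\tau,\qquad|\phi(s,a)^\top e_\tau|\le\alpha\omega(s).\tag{8}$$
Below, functions of a plan under $P_z$ are evaluated at $(\cdot,\tau(z),\tau_z)$.

*Lower bound.* Let $D=\sup_{s,a,\tau}(Q_V-\widehat Q-b)_+$. If $b(s)=H$, then $Q_V-\widehat Q-b\le0$ at $s$, because $Q_V\le H$ and $\widehat Q\ge0$. Otherwise $b(s)=\alpha\omega(s)$. Then (8) and (1) give
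$$\widehat Q+b\ \ge\ r+P_*V+\beta_0^{-1}P_*b+\textstyle\sum_zP_z\widehat Q\ \ge\ r+P_*V+\sum_zP_z[\widehat Q+b]\ \ge\ Q_V-\gamma D.$$
Thus $D\le\gamma D$, so $D=0$.

*Upper bound.* Let $g=f+\alpha\omega/\beta_0$ and $D'=\sup_{s,a,\tau}(\widehat Q-Q_g-\alpha\omega)_+<\infty$. By (8) and (1),
$$\widehat Q-\alpha\omega\ \le\ r+P_*f+\textstyle\sum_zP_z[Q_g+\alpha\omega+D']\ \le\ r+P_*g+\sum_zP_zQ_g+\gamma D'\ =\ Q_g+\gamma D'.$$
Thus $D'=0$. The claim follows from $b\le\alpha\omega$ and $g\le V+2\alpha\omega/\beta_0$. ∎

## D Episodic Learning: Proofs

### D.1 Concentration

We use two standard facts about adapted sequences of length at most $K$.

**Fact 1** ([17, Theorem 1 and Lemma 11]). Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|\le1$, and let $G_k=I+\sum_{i\le k}x_ix_i^\top$. Let $\epsilon_i$ be conditionally centered and $R$-sub-Gaussian. With probability at least $1-p$, for all $k\le K$,
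$$\big\|\textstyle\sum_{i\le k}x_i\epsilon_i\big\|_{G_k^{-1}}^2\le R^2\big(d\log(1+K)+2\log(1/p)\big).$$
Also, deterministically, $\sum_{i\le K}\|x_i\|_{G_{i-1}^{-1}}^2\le2d\log(1+K)$.

**Fact 2.** Let $0\preceq S_i\preceq I$ be adapted $d\times d$ matrices. With probability at least $1-p$, for all $k$,
$$\textstyle\sum_{i\le k}\mathbb E_{i-1}S_i\preceq2\sum_{i\le k}S_i+2\log(d/p)I.$$

To see Fact 2, note that $e^{-x}\le1-x/2$ on $[0,1]$, so $\log\mathbb E_{i-1}e^{-S_i}\preceq-\frac12\mathbb E_{i-1}S_i$. By Lieb's inequality, as in [18], the process $\operatorname{tr}\exp\sum_{i\le k}(\frac12\mathbb E_{i-1}S_i-S_i)$ is a supermartingale starting at $d$. Ville's inequality gives the claim.

**Lemma D.1.** *With probability at least $1-2/(KH)$, the statistics are accurate for $f$ whenever Algorithm 1 solves a program with terminal function $f$.*

**Proof.** The event that every episode has at most $U$ rounds fails with probability at most $K\gamma^U\le1/(KH)$. We apply the facts above to truncated variables, and then intersect with this event.

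Call the episodes between consecutive resets a *phase*. Condition on the history at the start of a phase, which fixes the library. Episodes without a probe contribute zero vectors. Take $1/p=K^2H(\bar m(ZA+1)+3)$, so that $\log(d/p)=O(\iota)$.

*Step 1: the reward vector.* Given $(s_i,a_i)$, the outcome lies in $\{*,\bot\}$ with probability at least $\beta_0$. Apply Fact 2 to $S_i=\mathbb I\{o_i\in\{*,\bot\}\}x_ix_i^\top$. The vector $\bar\theta$ is the orthogonal projection of $\theta$ onto the span of the corresponding $x_i$. So $\bar\theta-\theta$ is annihilated by every $S_i$ and has norm at most $\sqrt d$. Hence
$$\|\bar\theta-\theta\|_G^2\le d+2d\log(d/p)/\beta_0=O(d\iota/\beta_0).\tag{9}$$

*Step 2: inequality (5).* By Jensen's inequality, (1), and the uniform choice of $a_i'$,
$$(x_i^\top M_{z,a}v)^2\le P_z\big[(\phi(\cdot,a)^\top v)^2\big](s_i,a_i)\le\tfrac A{\beta_0}\,\mathbb E\big[(x_i'^\top v)^2\mid s_i,a_i\big].$$
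Sum over $i$, add $\|M_{z,a}v\|^2\le d\|v\|^2$, and apply Fact 2 to $x_i'x_i'^\top$. This gives $\|M_{z,a}v\|_G^2\le O(d+A\iota/\beta_0)\|v\|_{G'}^2$ for all $z,a,v$. Passing to $\Lambda,\Lambda'$ costs a factor of at most four.

*Step 3: the library.* Suppose regression targets have the form $x_i^\top\vartheta+\epsilon_i+\delta_i$. Their ridge estimate $\widehat\vartheta$ satisfies
$$\|\widehat\vartheta-\vartheta\|_G\le\|\vartheta\|+\big\|\textstyle\sum_ix_i\epsilon_i\big\|_{G^{-1}}+\big(\sum_i\delta_i^2\big)^{1/2}.\tag{10}$$
This is deterministic, so the $\delta_i$ need not be adapted. The same holds with $x_i'$ and $G'$.

Let $\tilde g_i$ be $\sigma_i(X_i-r(s_i,a_i))$, with the reward collected in step 3 of the probe truncated at $U$. Then $|\tilde g_i|\le U+B$. Condition on $o_i\ne\bot$ and on $(o_i,s_i',a_i',j_i)$, whether or not $s_i'$ is revealed. Without truncation, the conditional mean would be
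$$\textstyle\sum_\tau\nu_{j_i}(\tau)Q_{f_{j_i}}(s_i',a_i',\tau)=\phi(s_i',a_i')^\top t_{j_i}.$$
Truncation changes it by at most $\gamma^UH\le K^{-2}$. Up to this bias,
$$\mathbb E\big[m\,\mathbb I\{j_i=j\}\tilde g_i\mid o_i=*,s_i',a_i'\big]=x_i'^\top t_j,$$
$$\mathbb E\big[Am\,\mathbb I\{(o_i,a_i',j_i)=(z,a,j)\}\tilde g_i\mid s_i,a_i\big]=x_i^\top M_{z,a}t_j.$$
These identities also hold given the past. For the first, we reveal $j_i$ after $(o_i,s_i',a_i')$, which is allowed by independence.

Apply Fact 1 to each of these $m(ZA+1)$ regressions, with $R=A\bar m(U+B)$. When all episodes have at most $U$ rounds, $g_i=\tilde g_i+\sigma_ix_i^\top(\theta-\bar\theta)$. So the last term of (10) is at most $1+A\bar m\|\bar\theta-\theta\|_G$. The first term is at most $2Bd$, and rounding adds at most one. By (9), every column has error $O(A\bar m(U+B)\sqrt{d\iota})$. Since $\|c\|_1\le\sqrt{\bar m}\|c\|$, the first two inequalities of (4) follow.

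*Step 4: the terminal functions.* The function $V_U+b/\beta_0$ is determined by $\Lambda$. Each other terminal function $V_u+b/\beta_0$ is determined by $m$ and the tuple $(\Lambda,\Lambda',\widehat W,\widehat Y,\widehat\theta_f)$ used to compute $V_u$. This tuple has $O(d\bar mZA)=O(\bar m^2)$ entries, all multiples of $\xi$. When all episodes have at most $U$ rounds, the entries are $O(KA\bar m(U+B+\sqrt d))$.

All terminal functions therefore lie in a deterministic class $\mathcal F$ of $[0,B]$-valued functions with $\log|\mathcal F|=O(\bar m^2\iota)$. This bound does not depend on $c_0$. For fixed $f$,
$$\mathbb E\big[\mathbb I\{o_i=*\}f(s_i')\mid s_i,a_i\big]=x_i^\top(\theta_f-\theta).$$
Apply Fact 1 with failure probability $p/|\mathcal F|$, together with (9) and (10). This gives $\|\widehat\theta_f-\theta_f\|_\Lambda=O(B\bar m\sqrt\iota)\le\rho$ for all $f\in\mathcal F$.

A union bound over these events and the at most $K$ possible starts of a phase costs $1/(KH)$. ∎

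### D.2 Proof of Theorem 5.1

Let $\mathcal E$ be the event of Lemma D.1.

*Resets.* On $\mathcal E$, choose from each reset one vector $t^{(j)}$ given by Part 2 of Theorem 4.3. Put $\Gamma_j=\xi^2I+\sum_{i\le j}t^{(i)}t^{(i)\top}$. Before reset $j$ we have $\Gamma_{j-1}\preceq\xi^2I+WW^\top$. Hence $t^{(j)\top}\Gamma_{j-1}^{-1}t^{(j)}>1$ and $\det\Gamma_j>2\det\Gamma_{j-1}$. Since $j\le K$ and $\|t^{(i)}\|\le2B\sqrt d$,
$$2^j<(1+4KB^2d/\xi^2)^d\le2^N.$$
So fewer than $N$ resets occur, and the algorithm never switches to $a_0$ permanently.

*One episode.* Call an episode *regular* if its planning phase completes without a reset. Fix a regular episode on $\mathcal E$. By Theorem 4.3 and Lemmas 4.4 and 3.1,
$$V_u\ge\max_{a,\,\tau\in\mathcal B}Q_{V_{u+1}}(\cdot,a,\tau)\ge\mathbb TV_{u+1}-H(1-\beta_0)^L.$$
As $V_U\ge V^*$, induction gives $V_1\ge V^*-UH(1-\beta_0)^L\ge V^*-1/K$.

For the pair $(a,\tau)$ chosen by $\pi_k$ at its $u$-th revealed state, Lemma 4.4 also gives
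$$V_u(s)\le Q_{V_{u+1}+2\alpha\omega/\beta_0}(s,a,\tau)+2\alpha\omega(s).$$
Let $\mathsf s_u$ be the $u$-th revealed state under $\pi_k$, equal to $\bot$ after termination. We have $\mathbb P(\mathsf s_U\ne\bot)\le\gamma^{U-1}\le1/(K^2H)$. Iterating the last inequality yields
$$V^*(s_1^k)-V^{\pi_k}(s_1^k)\le\frac2K+\frac{4\alpha}{\beta_0}\sum_{u=1}^U\mathbb E^{\pi_k}\omega_k(\mathsf s_u).\tag{11}$$

*Summing the widths.* This step does not use $\mathcal E$. Let $x^k$ be the feature $x_i$ of the probe in episode $k$, or zero if there is none. Let $G^k$ be the Gram matrix at the start of that episode. In a regular episode, conditionally on the past and on $s_1^k$,
$$\mathbb E\|x^k\|_{(G^k)^{-1}}^2=\frac q{UA}\sum_{u,a}\mathbb E^{\pi_k}\|\phi(\mathsf s_u,a)\|^2_{(G^k)^{-1}}\ge\frac q{2UA}\sum_u\mathbb E^{\pi_k}\omega_k(\mathsf s_u)^2.$$
There are at most $N+1$ phases. By Fact 1, $\sum_k\|x^k\|^2_{(G^k)^{-1}}\le2(N+1)d\log(1+K)$. Cauchy–Schwarz now gives
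$$\mathbb E\sum_{k\text{ regular}}\sum_u\mathbb E^{\pi_k}\omega_k(\mathsf s_u)\le2U\sqrt{A(N+1)dK\log(1+K)/q}.$$

*Conclusion.* On $\mathcal E$, the resets cost at most $NH$. The complement of $\mathcal E$ contributes at most $2$ in expectation. Summing (11) proves the main bound with
$$C=4+NH+\frac{8\alpha U}{\beta_0}\sqrt{A(N+1)d\log(1+K)}.$$
Here $N=\widetilde O(d)$, $\bar m=\widetilde O(d^2ZA)$ and $\alpha=\widetilde O(d^5A^4Z^{7/2}H\beta_0^{-3/2})$. This gives the stated order of $C$.

The sample complexity follows because $\pi_k$ is chosen before $s_1^k$ is drawn. Probing costs at most $qH$ per episode in expectation, so $\mathcal R_K\le C\sqrt{K/q}+qKH$. Substituting $q$ proves the regret bound when $q<1$. When $q=1$, the trivial bound $KH$ suffices. ∎

## E Lower Bounds: Proofs

We first construct finite instances in which $\beta$ depends on the whole transition. We then make it depend on the next state only.

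### E.1 A Lock on the Hidden Transitions

Fix integers $\ell\ge1$ and $M\ge2$, and numbers $\bar\beta\in(0,1)$, $\delta\in(0,1]$ and $\Delta\in[0,1/4]$. Write $\lambda=\gamma(1-\bar\beta)$.

The actions are $M$ *letters* and two *guesses* $\pm1$. There are $4\ell+2$ states: an initial state at level $0$ with sign $x=+1$, the states $(i,x,y)$ with level $i\in[\ell]$ and $x,y\in\{\pm1\}$, and an absorbing sink with zero reward. Transitions into the sink have $\beta=\bar\beta$.

- A guess leads to the sink. It earns $0$ at level $0$. At levels $1,\dots,\ell-1$ it earns $1$ if it equals $y$, and at level $\ell$ it earns $1$ if it equals $x$. A wrong guess earns $0$.
- A letter at level $\ell$ earns $0$ and leads to the sink.
- A letter at a level below $\ell$ earns $(1-\gamma)/2$ and advances one level.

Instances are indexed by codes $c\in[M]^\ell$. Suppose letter $a$ is played at level $i-1$ in a state with sign $x$, and the episode continues. The next state is $(i,x',y')$ and is
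$$\text{revealed with probability }\frac{\bar\beta}4,\qquad\text{hidden with probability }\frac{1-\bar\beta}4\big(1+\delta_i\,xx'\,\mathbb I\{a=c_i\}\big).\tag{12}$$
These are joint probabilities, with $\delta_i=\delta$ for $i<\ell$ and $\delta_\ell=\delta\Delta$. The *null instance*, indexed by $0$, has all $\delta_i=0$. In every instance,
$$\frac{\bar\beta}{1+\delta(1-\bar\beta)}\le\beta(s,a,s')\le\frac{\bar\beta}{1-\delta(1-\bar\beta)}.\tag{13}$$

**Lemma E.1.** *The conditional laws of the observations under instances $c$ and $0$ agree, except for the reward of a guess at a hidden state of level $\ell$. That reward is $\mathrm{Ber}(1/2)$ under the null. Under $c$, it is $\mathrm{Ber}((1\pm\delta^{\ell-i}\Delta)/2)$ if the last revealed level is $i$ and the letters played since then are $c_{i+1},\dots,c_\ell$. Otherwise it is $\mathrm{Ber}(1/2)$.*

**Proof.** By (12), given continuation, a data-burst has probability $\bar\beta$ and reveals a uniform pair $(x',y')$, whatever the current state. Letter rewards are known constants. Along hidden transitions, $y$ is uniform and independent, while the conditional mean of $x$ is multiplied by $\delta_i\mathbb I\{a=c_i\}$ at each step. ∎

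**Lemma E.2.** *If $M^\ell\ge K^{1/3}$ and $\Delta=K^{-1/3}/4$, then every learner has, on one of these instances,*
$$\mathcal R_K\ge\min\Big\{\frac1{2H},\ \frac{(\lambda\delta)^\ell}{32}\Big\}K^{2/3}.$$

**Proof.** Include the learner's random seed in the history. The *word* of an episode is the sequence of the first $\ell$ actions the learner would play if no data-burst or termination occurred. It is determined at the start of the episode. Let $T_c$ count the episodes with word $c$, so that $\sum_cT_c\le K$. Let $E$ count the episodes in which a letter is played at a revealed state of level at least one.

*Regret under the null.* By backward induction, no state has value above $1$, even with full observation. At a revealed state of level at least one, the correct guess earns $1$. A letter there has value at most $(1-\gamma)/2+\gamma=1-1/(2H)$. A guess leads to the sink, so every episode counted by $E$ plays a letter at its first such state. Comparing with the policy that guesses correctly there gives
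$$\mathcal R_K(0)\ge\mathbb E_0E/(2H).\tag{14}$$

*Regret under $c$.* For $0\le t\le\ell$, let
$$J_t=\sum_{j<t}\lambda^j\Big(\frac{1-\gamma}2+\gamma\bar\beta\Big)+\frac{\lambda^t}2.$$
Then $J_{t+1}-J_t=\lambda^t\gamma\bar\beta/2>0$. Consider a word other than $c$ that begins with exactly $t$ letters. By Lemma E.1, if no data-burst occurs, the next action has expected reward at most $1/2$ and leads to the sink. So the episode has value at most $J_t\le J_\ell$.

Now consider the policy that plays $c$ and then guesses $+1$, but guesses correctly at any earlier data-burst. It has value $J_\ell+(\lambda\delta)^\ell\Delta/2$. Hence
$$\mathcal R_K(c)\ge\tfrac12(\lambda\delta)^\ell\Delta\,(K-\mathbb E_cT_c).\tag{15}$$

*Information.* For $|t|\le1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1+t}2)\big)=-\tfrac12\log(1-t^2)\le t^2.$$
By Lemma E.1, an episode contains at most one informative observation. If it contains one, it is counted by $T_c$ (last revealed level $0$) or by $E$ (last revealed level at least one). The chain rule gives
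$$\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\Delta^2(\mathbb E_0T_c+\mathbb E_0E).$$

If $\mathbb E_0E\ge K^{2/3}$, then (14) proves the lemma. Otherwise, the average divergence over $c$ is at most $\Delta^2(K/M^\ell+K^{2/3})\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average of $\mathbb E_cT_c$ is therefore at most $K/M^\ell+K/4\le3K/4$. Substituting in (15) completes the proof. ∎

### E.2 Observation Probabilities That Depend Only on the State

Suppose the range (13) lies in $[\beta_-,\beta_+]$. Fix a large integer $n_0$ and a bijection $\Pi:\{-,+\}\times[n_0]\to[2n_0]$. Attach a *name* in $[2n_0]$ to each state of level at least one. A state named $\Pi(\sigma,j)$ has observation probability $\beta_\sigma$. Rewards and outgoing transitions ignore the current name.

To generate a transition, first draw the unnamed next state $s'$ as before. Write $\beta(s,a,s')=p\beta_++(1-p)\beta_-$. Draw $\sigma=+$ with probability $p$ and $\sigma=-$ otherwise. Draw $j\in[n_0]$ uniformly, and assign the name $\Pi(\sigma,j)$.

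The result is a linear MDP whose features are the one-hot encodings of unnamed state-action pairs. Thus $d=(4\ell+2)(M+2)$, and the features do not depend on $c$ or $\Pi$. Its observation probability depends only on the next state. Erasing names recovers (12). A revealed name says nothing further about the future, so the optimal value is unchanged.

**Lemma E.3.** *Let $\Pi$ be uniformly random. For each learner on the named instances, there is a learner on the unnamed instances such that, for every index $c$ or $0$, the two interactions can be coupled to agree with probability at least $1-(\ell K)^2/n_0$.*

**Proof.** The second learner simulates the first. It attaches a uniformly random unused name to every revealed state of level at least one.

In the named instance, expose the values of $\Pi$ only when a name is revealed. If the index $j$ has not occurred at an earlier data-burst, the revealed name is uniform among unused names, whatever $\sigma$ is. So the two interactions can be coupled until an index repeats. At most $\ell K$ names are revealed, and their indices are independent and uniform. A union bound over pairs gives the claim. ∎

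**Proof of Theorem 6.1.** The total reward over all episodes is at most $(\ell+1)K$. Choose $n_0$ so large that $(\ell+1)K(\ell K)^2/n_0$ is at most half the bound in Lemma E.2. By Lemma E.3, every learner suffers at least half that bound on some named instance.

For Part 1, take $M=2$, $\ell=\max\{2,\lceil\frac13\log_2K\rceil\}$, $\delta=1$ and $\bar\beta=1-\gamma=1/\ell$. The range (13) lies in $[1/(2\ell),1]$. Moreover $H=\ell$ and $\lambda^\ell=(1-1/\ell)^{2\ell}\ge1/16$. The regret is therefore $\Omega(K^{2/3}/\ell)$.

For Part 2, take $\bar\beta=(\beta_-+\beta_+)/2$, and choose $\delta>0$ so that (13) lies in $[\beta_-,\beta_+]$. Choose $M$ with $\log(1/(\lambda\delta))\le3\zeta\log M$, and set $\ell=\lceil\log K/(3\log M)\rceil$. Then $(\lambda\delta)^\ell\ge\lambda\delta K^{-\zeta}$, as required. ∎

**Proof of Proposition 3.2.** Take $\ell=M=2$ and $\Delta=0$, with $\bar\beta$ and $\delta$ as in Part 2 above. Then $A=4$ and $d=40$. Fix any code $c$. By Lemma E.1, the unnamed instances $c$ and $0$ produce identical observation laws under every learner. By Lemma E.3, for large $n_0$, the named laws averaged over $\Pi$ are within total variation distance $1/3$.

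The matrices $M_{z,a}$ do not depend on $\Pi$. Their nonzero entries are the hidden transition probabilities multiplied by $\gamma$. By (12), an entry in the row of the initial state and letter $c_1$ differs by $\lambda\delta/4$ between the two instances. Put $\delta_0=\lambda\delta/8$. No estimate has error below $\delta_0$ on both instances. The two error probabilities, averaged over $\Pi$, therefore sum to at least $2/3$. Hence one of them is at least $1/3$ for some $\Pi$. ∎
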